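# Generative Cross-Entropy: The Optimal Modulus of Strict Properness at Every Batch Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Generative Cross-Entropy (GenCE) divides each softmax score by the total score of the same class over a batch. Zhan, Zhou and Shen proved that, in the infinite-batch limit and under a completeness condition, the true posterior is its only minimizer. We prove a quantitative theorem that covers near-minimizers, finite batches and finite samples. Let $\lambda$ be the smallest eigenvalue of the normalized Gram matrix of the posterior, and let $\nu$ be the smallest class probability. At every batch size $B\ge2$, a classifier at squared Hellinger distance $h$ from the posterior has excess risk at least a universal constant times

$$\lambda\nu\,\log\Big(1+\min\{B,1/\nu\}\cdot\max\big\{\lambda h,\ \min(h,\sqrt{\nu h})\big\}\Big).$$

The bound holds for any number of classes and needs no bound on the logits. Problems with at most four classes attain it, up to a universal constant, for all $\lambda,\nu,B$ and $h\le1/4$. We also determine, up to universal constants, the worst-case exponent of the probability that a wrong classifier fits $N$ samples as well as the posterior does. This supplies a finite-sample analysis, which the original work left open.

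## 1 Introduction

A classification loss is strictly proper when the true posterior is the only minimizer of its risk. Training never reaches that minimizer exactly, so the property is useful only if a small excess risk forces a small error. For cross-entropy (CE) the implication is immediate, because the excess risk is the Kullback–Leibler divergence from the posterior. For other losses it is expressed by a calibration function, which gives the least excess risk compatible with a given error [2].

Zhan, Zhou and Shen [1] introduced GenCE for classification from few labels. Their main theorem states that its population risk is strictly proper whenever the coordinates of the posterior are linearly independent, a condition they call completeness. The theorem concerns exact minimizers, and it replaces the batch average in the loss by an expectation. They list a finite-sample version as an open direction.

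The obstacle is that GenCE does not change when all scores of one class are multiplied by a constant. These constants are fixed only indirectly, by the requirement that the scores sum to one at each input. An error bound must therefore measure how firmly that requirement holds them in place, including when they are very large. This leads to our question:

> *How much excess GenCE risk must a classifier pay for a given error in its probabilities, and how does the price depend on the batch size?*

Theorem 1 determines the worst-case price up to universal constants. For small errors it is linear in the error, and it grows linearly with the batch size until a typical batch contains the rarest class. For larger errors it can be much lower, because a rare class can absorb misplaced probability at logarithmic cost. Theorem 2 gives the corresponding answer for finite samples.

**Contributions.**

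- We prove a lower bound on the excess risk for every batch size, and match it jointly in all four parameters. The theorem of [1] is a special case, and completeness turns out to be necessary.
- We prove matching upper and lower bounds on the finite-sample error exponent, and derive fast rates for empirical risk minimization.
- As the main tool, we prove a reverse data-processing inequality for the Hellinger distance whose constant does not depend on the number of classes.

## 2 Related Work

Three bodies of work bear on our results: the analysis of GenCE and its relatives, quantitative theory for contrastive losses, and the recovery of class proportions.

**Properness of batch-normalized losses.** The closest result is Theorem 1 of [1]. Mini-batch GenCE is an InfoNCE loss [3] with the label as query. Ma and Collins [4] showed, on finite spaces, that this ranking objective identifies the conditional model for any number of negatives, and they studied its asymptotic efficiency. Their result and the last step of the proof in [1] already give qualitative properness for finite batches in that setting. Ryu et al. [5] remove the multiplicative ambiguity by changing the loss. The same ambiguity is familiar from presence-only modeling in ecology [6]. We keep the loss unchanged and quantify how well the simplex constraint resolves the ambiguity.

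**Quantitative contrastive theory.** Li et al. [7] bound an AUC-type retrieval regret by the excess contrastive risk and prove generalization bounds for bounded scores. Faster calibration rates hold under a margin condition [8]. Whiteley [9] shows that, for bounded scores, the risk with $k$ negatives is within $O(1/k)$ of its limit. The quantities controlled in these works are unchanged when the scores of one query are rescaled. They therefore do not by themselves control the class posterior, which is our target.

**Recovering class proportions.** Under label shift, linear independence of the class-conditional laws gives identifiability, and a smallest eigenvalue governs the estimation error [10]. Our $\lambda$ is the smallest principal inertia component of the joint law [11]. It gives a reverse data-processing inequality in $\chi^2$ by definition, whereas we need one in Hellinger distance with unbounded weights. Our proofs borrow three standard devices: truncation and integration as in Marcinkiewicz interpolation, the Hellinger-affinity bound for likelihood ratios [12], and the entropy method for self-bounding functions [13].

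## 3 Methodology

### 3.1 Problem Formulation

A *problem* is a distribution of $(x,y)$ on $\mathcal X\times\{1,\dots,K\}$, where $\mathcal X$ is any measurable space and $K\ge2$. Write $q_k(x)=\Pr(y=k\mid x)$ and $\pi_k=\mathbb E q_k$, and assume every $\pi_k>0$. A *classifier* is a measurable map $p$ from $\mathcal X$ to the closed probability simplex. Classifiers that agree almost surely are identified. We measure error by

$$H^2(p,q)=\mathbb E\sum_k\big(\sqrt{p_k(x)}-\sqrt{q_k(x)}\big)^2 .$$

Since $\mathbb E\|p-q\|_1\le2H(p,q)$, this also controls calibration error and excess classification error.

### 3.2 The GenCE Risk

The loss of [1] on a batch of size $B$ is

$$\mathcal L(p)=-\frac1B\sum_{i=1}^B\log\frac{p_{y_i}(x_i)}{\sum_{j=1}^Bp_{y_i}(x_j)} .$$

A summand with zero numerator makes the loss $+\infty$. For an i.i.d. batch, the excess risk is $\mathcal E_B(p)=\mathbb E\mathcal L(p)-\mathbb E\mathcal L(q)$, where $0\le\mathbb E\mathcal L(q)\le\log B$. With $s_k=\mathbb Ep_k$, the excess risk analyzed in [1] is

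$$\mathcal E_\infty(p)=\mathbb E\log\frac{q_y(x)/\pi_y}{p_y(x)/s_y}.$$

### 3.3 The Training Objective

Take $N$ i.i.d. samples, with $N$ a multiple of $B$. Each partition of the sample into batches of size $B$ gives an average batch loss. We let $\widehat{\mathcal L}$ be any convex combination of these averages, fixed independently of the data. This includes a single partition, an average over reshuffled epochs, the average over all subsets of size $B$, and the full-batch objective $B=N$.

## 4 Theoretical Analysis

We first attach a number to completeness. We then state the population result, followed by the finite-sample result.

### 4.1 From qualitative to quantitative completeness

Following [1], a problem is *complete* if $\sum_ka_kq_k=0$ almost surely implies $a=0$. Under the continuity assumptions of [1], this agrees with their pointwise definition.

**Definition 1 (Quantitative Completeness).** Let $0<\lambda\le1$ and $0<\nu\le1/2$. A problem is *$(\lambda,\nu)$-complete* if $\min_k\pi_k\ge\nu$ and

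$$\mathbb E\Big(\sum_ka_kq_k(x)\Big)^2\ge\lambda\sum_k\pi_ka_k^2\qquad\text{for all }a\in\mathbb R^K. \tag{1}$$

Every complete problem satisfies this for some $\lambda,\nu>0$, so no assumption has been added. The best $\lambda$ is the smallest eigenvalue of the stochastic matrix $\big(\mathbb E[q_l(x)\mid y=k]\big)_{k,l}$. Two cases are easy to evaluate.

1. *Two classes.* Splitting both sides of (1) into squared mean and variance gives $\lambda=\operatorname{Var}(q_1)/(\pi_1\pi_2)$.
2. *Recognizable classes.* If $\mathbb E[q_k(x)\mid y=k]\ge\kappa>1/2$ for all $k$, Gershgorin's theorem allows $\lambda=2\kappa-1$.

**Definition 2 (Modulus and Exponent).** Put $m=\min\{B,1/\nu\}$ and

$$\tau(h)=\max\{\lambda h,\min(h,\sqrt{\nu h})\}=\begin{cases}h,&h\le\nu,\\ \sqrt{\nu h},&\nu\le h\le\nu/\lambda^2,\\ \lambda h,&h\ge\nu/\lambda^2.\end{cases}$$

Define

$$\Psi_B(h)=\lambda\nu\log\big(1+m\,\tau(h)\big),\qquad \Lambda_B(h)=\lambda\nu\min\{1,\,m\,\tau(h)\}.$$

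Note that $\tau$ is increasing, $\tau(h)/h$ is nonincreasing, and $m\nu\le1$.

### 4.2 The optimal modulus of strict properness

**Theorem 1 (Optimal Modulus).** *Let $0<\lambda\le1$ and $0<\nu\le1/2$.*

*(a) For every $(\lambda,\nu)$-complete problem, every classifier $p$ and every $B\in\{2,3,\dots,\infty\}$,*

$$\mathcal E_B(p)\ \ge\ 2^{-13}\,\Psi_B\big(H^2(p,q)\big).$$

*(b) For every $0<h\le1/4$ there are a $(\lambda,\nu)$-complete problem with at most four classes and a classifier $p$ with $H^2(p,q)\ge h$ such that, for all $B\in\{2,3,\dots,\infty\}$,*

$$\mathcal E_B(p)\ \le\ 2^{11}\,\Psi_B(h).$$

*Proof.* The two parts are proved in Appendices A.1 and A.2. ∎

**Corollary 1 (Completeness Is Necessary and Sufficient).** *For each $B\in\{2,3,\dots,\infty\}$, the posterior is the unique minimizer of the GenCE risk if and only if the problem is complete.*

*Proof.* Sufficiency follows from Theorem 1(a). Conversely, suppose $\sum_ka_kq_k=0$ almost surely with $a\ne0$, and scale $a$ so that $\max_k|a_k|<1$. Then $p_k=(1+a_k)q_k$ is a classifier different from $q$ with the same loss. ∎

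The theorem of [1] is the sufficiency statement at $B=\infty$.

**Implications for batch size.** For $h\le\nu$, the modulus is of order $\lambda\min\{1,B\nu\}\,h$. Thus $1/\nu$ is the critical batch size. Above it, the worst-case guarantee is that of the population loss. Below it, the guarantee for small errors weakens by the factor $B\nu$, and part (b) shows that this loss does occur.

### 4.3 Finite samples

**Theorem 2 (Optimal Error Exponent).** *Let $2\le B\le N$, and let $\widehat{\mathcal L}$ be as in Section 3.3.*

*(a) For every $(\lambda,\nu)$-complete problem, every classifier $p$ and every $\varepsilon\ge0$,*

$$\Pr\big(\widehat{\mathcal L}(p)\le\widehat{\mathcal L}(q)+\varepsilon\big)\le\exp\Big(\tfrac12N\varepsilon-2^{-16}N\Lambda_B\big(H^2(p,q)\big)\Big).$$

*(b) There is a universal constant $C$ with the following property. For all $\lambda,\nu,h\in(0,1/8]$, there are a $(\lambda,\nu)$-complete problem with at most six classes and a classifier $p$ with $H^2(p,q)\ge h$ such that*

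$$\Pr\big(\widehat{\mathcal L}(p)\le\widehat{\mathcal L}(q)\big)\ge\exp\big(-C(1+N\Lambda_B(h))\big).$$

**Corollary 2 (Fast Rates).** *Consider a $(\lambda,\nu)$-complete problem, a family $\mathcal F$ of classifiers, and $0\le\rho\le1$. Let $\mathcal C$ be a finite set of classifiers such that each $p\in\mathcal F$ has some $p'\in\mathcal C$ with $e^{-\rho}p'_k\le p_k\le e^\rho p'_k$ everywhere, for all $k$. Fix $\varepsilon\ge0$ and $0<\delta<1$. With probability at least $1-\delta$, every $p\in\mathcal F$ with $\widehat{\mathcal L}(p)\le\widehat{\mathcal L}(q)+\varepsilon$ satisfies*

$$\Lambda_B\big(H^2(p,q)\big)\le r:=2^{16}\Big(\varepsilon+3\rho+\frac2N\log\frac{|\mathcal C|}\delta\Big).$$

*In particular, if $r<\lambda m\nu^2$, then $H^2(p,q)\le r/(\lambda m\nu)$.*

*Proof.* Both results are proved in Appendix A.3. ∎

**Implications for data efficiency.** Suppose $\mathcal F$ is finite and contains $q$, and $B\ge1/\nu$. Then an empirical minimizer has squared Hellinger error

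$$O\!\left(\frac{\log(|\mathcal F|/\delta)}{\lambda N}\right)$$

once $N\lambda\nu$ exceeds a universal multiple of $\log(|\mathcal F|/\delta)$. For CE, the probability in Theorem 2(b) is at most $(1-h/2)^N\le e^{-Nh/2}$ on every problem, by the affinity bound. Since $\Lambda_B(h)\le\lambda h$, the worst-case exponent of GenCE is never of larger order than that of CE. It is of smaller order when $\lambda$, $B\nu$ or $\nu/h$ is small.

## 5 Worked Examples

### 5.1 One class can absorb the error

Take $K$ equally likely, perfectly separated classes, so that $\lambda=1$ and $\nu=1/K$. Let $p=\frac13q+\frac23\mathbf e_1$, where $\mathbf e_k$ is the $k$-th vertex of the simplex. This classifier always predicts class 1. Every other class has merely been rescaled, so by Lemma 1 below,

$$\mathcal E_B(p)\le\mathcal E_\infty(p)=\frac1K\log\frac{2K+1}3 .$$

For $K=100$, the accuracy is 1% and the excess GenCE risk is below $0.043$. The excess CE risk is about $1.09$. This mechanism produces the logarithm in $\Psi_B$.

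If the weight on $\mathbf e_1$ tends to one, the excess GenCE risk stays below $(\log K)/K$ while the Kullback–Leibler error diverges. A finite excess GenCE risk therefore need not bound that error, which is why we use the Hellinger distance.

### 5.2 Correcting the class proportions

At $B=\infty$, the dependence on $\lambda$ and $\nu$ comes entirely from the $K$ class scalings. Suppose $\mathcal E_\infty(p)<\infty$, and apply the usual prior correction [14]:

$$p_k^\circ=\frac{p_k\pi_k/s_k}{z},\qquad z=\sum_lp_l\pi_l/s_l .$$

Then $\mathbb Ez=1$, so

$$\mathbb E\,\mathrm{KL}(q\|p^\circ)=\mathcal E_\infty(p)+\mathbb E\log z\le\mathcal E_\infty(p).$$

This holds with or without completeness.

## 6 Conclusion

We determined, up to universal constants, how strongly GenCE penalizes an incorrect posterior in the worst case, in the population and on a finite sample. The answer depends on one eigenvalue, on the probability of the rarest class, and on the batch size up to the reciprocal of that probability.

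**Limitations and future directions.** The constants are far from optimized. The matching constructions are worst cases, so they do not contradict the empirical gains reported in [1]. Theorem 2(b) shows optimality for the comparison of two classifiers, and we do not claim that Corollary 2 is optimal for every model class. Class-stratified batches and the dynamics of gradient training are not covered.

## A Technical Appendices

### A.1 Proof of Theorem 1(a)

Four lemmas precede the proof. Lemma 1 rewrites the excess risk. Lemma 2 shows that a classifier far from $q$ is far from the rescaling of $q$ with the same class marginals. Lemma 3 shows that a batch detects this distance, and Lemma 4 supplies the logarithm.

Let $d(u,v)=u\log(u/v)-u+v\ge0$, with $d(0,v)=v$, and $d(u,0)=\infty$ for $u>0$. For a batch, put

$$S_k=\sum_ip_k(x_i),\qquad Q_k=\sum_iq_k(x_i),\qquad\tilde p_k=p_kQ_k/S_k,$$

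with $\tilde p_k=0$ if $S_k=0$.

**Lemma 1 (Variational form).** *For finite $B$,*

$$\mathcal E_B(p)=\sum_k\mathbb E\,d\big(q_k(x_1),\tilde p_k(x_1)\big)=\frac1B\sum_k\mathbb E\inf_{c\ge0}\sum_id\big(q_k(x_i),c\,p_k(x_i)\big).$$

*Moreover, $\mathcal E_B(p)\le\mathcal E_\infty(p)=\sum_k\inf_{c\ge0}\mathbb E\,d(q_k,cp_k)$.*

*Proof.* Almost surely,

$$B\big(\mathcal L(p)-\mathcal L(q)\big)=\sum_i\log\frac{q_{y_i}(x_i)}{\tilde p_{y_i}(x_i)}. \tag{2}$$

Average over the labels. If $S_k>0$, then $\sum_i\tilde p_k(x_i)=Q_k$, so the linear terms of $d$ cancel, and $c=Q_k/S_k$ attains the infimum. If $S_k=0$, class $k$ contributes $0$ to each expression when $Q_k=0$, and $\infty$ otherwise. Exchangeability gives the first display. The formula for $\mathcal E_\infty$ follows in the same way with $c=\pi_k/s_k$. The inequality is $\mathbb E\inf\le\inf\mathbb E$. ∎

**Lemma 2 (Reverse data processing in Hellinger distance).** *Let the problem be $(\lambda,\nu)$-complete and let $b\in[0,\infty)^K$. Put $Z=\sum_kb_kq_k(x)$ and $\eta=\sum_k\pi_k(\sqrt{b_k}-1)^2$. Then*

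$$\mathbb E(\sqrt Z-1)^2\ge\lambda\tau(\eta)/64 .$$

*In particular, the left side is at least $\lambda^2\eta/64$, whatever the values of $K$ and $\nu$.*

*Proof.* Put $a_k=b_k-1\ge-1$ and $f=Z-1=\sum_ka_kq_k\ge-1$. The function $\varphi(u)=(\sqrt{1+u}-1)^2$ satisfies

$$\frac{u^2}{4+2u}\le\varphi(u)\le\min(u^2,|u|)\qquad(u\ge-1). \tag{3}$$

We must bound $\mathbb E\varphi(f)$ in terms of $\eta=\sum_k\pi_k\varphi(a_k)$.

**A bound involving $\nu$.** Let $\chi=\sum_k\pi_ka_k^2\ge\eta$. Since $f\le\sqrt{\chi/\nu}$, (1) and (3) give

$$\mathbb E\varphi(f)\ge\frac{\lambda\chi}{4+2\sqrt{\chi/\nu}}\ge\frac\lambda6\min(\chi,\sqrt{\nu\chi})\ge\frac\lambda6\min(\eta,\sqrt{\nu\eta}).$$

**Truncation.** Let $T=2/\lambda\ge2$. For $t\ge T$, set

$$g=\sum_kq_k\min(a_k,t),\qquad v=\sum_kq_k(a_k-t)_+ .$$

Then $g=f-v\in[-1,t]$. If $g\ge0$, then $g^2\le\min(f^2,t^2)$. If $g<0$, then $|g|\le f_-+\min(1,v)$, so $g^2\le2f_-^2+2v$, where $f_-\le1$. In both cases $g^2\le2\min(f^2,t^2)+2v$. Applying (1) to the truncated vector gives

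$$\lambda\sum_k\pi_k\min(a_k^2,t^2)\le2\,\mathbb E\min(f^2,t^2)+2\sum_k\pi_k(a_k-t)_+ . \tag{4}$$

**Integration over the threshold.** For $u\ge-1$, define

$$\omega(u)=\int_T^\infty\min(u^2,t^2)\frac{dt}{t^2}=\begin{cases}u^2/T,&u\le T,\\2u-T,&u\ge T.\end{cases}$$

We have

$$\int_T^\infty2(u-t)_+\frac{dt}{t^2}\le\frac{2(u-T)_+}T\le\frac\lambda2\,\omega(u).$$

Integrating (4) against $dt/t^2$ therefore yields $\mathbb E\omega(f)\ge\frac\lambda4\sum_k\pi_k\omega(a_k)$. By (3) and $T\ge2$, we have $\varphi/T\le\omega\le8\varphi$. Hence $\mathbb E\varphi(f)\ge\lambda^2\eta/64$. Together with the first bound, this proves the lemma. ∎

For the rest of this subsection, fix a $(\lambda,\nu)$-complete problem, a classifier $p$ and a finite $B\ge2$. Put

$$h=H^2(p,q),\qquad b_k=s_k/\pi_k,\qquad M=\max_kb_k\ge1,\qquad\ell=m\nu M\le M,$$

$$D_k=\mathbb E\big(\sqrt{p_k}-\sqrt{b_kq_k}\big)^2,\qquad D=\sum_kD_k .$$

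Let $Z$ and $\eta$ be as in Lemma 2. The vectors $(\sqrt{p_k})_k$ and $(\sqrt{b_kq_k})_k$ have norms $1$ and $\sqrt Z$. This and (1) give

$$D\ge\mathbb E(\sqrt Z-1)^2,\qquad\mathbb E(Z-1)^2\ge\lambda\nu(M-1)^2,\qquad Z\le M. \tag{5}$$

The triangle inequality gives $\sqrt h\le\sqrt D+\sqrt\eta$, so $D\ge h/4$ or $\eta\ge h/4$. Using Lemma 2 and $\tau(h/4)\ge\tau(h)/4$ in the second case, we obtain the first bound below. The second follows from (5).

$$D\ge2^{-8}\lambda\tau(h),\qquad D\ge\lambda\nu(\sqrt M-1)^2. \tag{6}$$

Next define

$$w_k(x,x')=\Big(\sqrt{q_k(x)p_k(x')}-\sqrt{q_k(x')p_k(x)}\Big)^2,\qquad W_k=\sum_{i<j}w_k(x_i,x_j),$$

$$G=\sum_k\frac{W_k}{S_k+Q_k},\qquad\Gamma=\frac{\mathbb EG}B,$$

with $0/0=0$. Lagrange's identity gives $W_k=S_kQ_k-\big(\sum_i\sqrt{p_kq_k}(x_i)\big)^2$.

**Lemma 3 (What a batch detects).** *On every problem, complete or not,*

$$\mathbb E\big[e^{-\frac B2(\mathcal L(p)-\mathcal L(q))}\,\big|\,x_1,\dots,x_B\big]\le e^{-G/2}. \tag{7}$$

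*If $\min_k\pi_k\ge\nu$, then*

$$\mathcal E_B(p)\ge\Gamma\ge\frac{m\nu D}{16+4\ell}. \tag{8}$$

*Proof.* Let $c_k=\sum_i\sqrt{p_kq_k}(x_i)/\sqrt{S_kQ_k}\in[0,1]$, with $c_k=0$ if $S_kQ_k=0$. By (2), the inequality $z\le e^{z-1}$, and $\sum_kQ_k=B$, the left side of (7) equals

$$\prod_i\sum_k\sqrt{q_k\tilde p_k}(x_i)\le\exp\Big(-\sum_kQ_k(1-c_k)\Big).$$

If $S_kQ_k>0$, then $2Q_k(1-c_k)\ge Q_k(1-c_k^2)=W_k/S_k$. Otherwise $W_k=0$. This proves (7), and conditional Jensen gives $\mathcal E_B(p)\ge\Gamma$.

Put $\gamma_k=\mathbb E\sqrt{p_kq_k}\le\sqrt{\pi_ks_k}$. Then

$$\mathbb Ew_k(x_1,x_2)=2\pi_ks_k-2\gamma_k^2\ge2\pi_ks_k-2\sqrt{\pi_ks_k}\,\gamma_k=\pi_kD_k .$$

Also $S_k+Q_k\le4+\sum_{j\ge3}(p_k+q_k)(x_j)$, and the right side is independent of $(x_1,x_2)$. Jensen's inequality gives

$$\Gamma\ge\frac{B-1}2\sum_k\frac{\pi_kD_k}{4+(B-2)\pi_k(1+b_k)}\ge\frac D{16/(m\nu)+4M}.$$

The last step uses $B-1\ge m/2$ and $1+b_k\le2M$. ∎

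If $\ell\ge4$, then $M\ge4$, and (6) and (8) imply

$$\Gamma\ge\frac D{8M}\ge\frac{\lambda\nu}{32}. \tag{9}$$

**Lemma 4 (The cost of an inflated class).** *If $\ell\ge4$, then $\mathcal E_B(p)\ge2^{-9}\lambda\nu\log\ell$.*

*Proof.* For $\ell\le2^{20}$ this follows from (9), since $\log\ell\le16$. Otherwise put $R=\sqrt\ell\ge2^{10}$ and $A=\{Z\ge M/R\}$, and note that $M/R\ge R$. By (5), $\mathbb E(Z-1)^2\ge\lambda\nu M^2/2$, so one of two cases holds.

**Case 1: $\mathbb E[(Z-1)^2\mathbf 1_{A^c}]\ge\lambda\nu M^2/4$.** On $A^c$ we have $(1+\sqrt Z)^2\le4M/R$. Hence $D\ge\lambda\nu MR/16$ by (5). Now (9) gives

$$\mathcal E_B(p)\ge\lambda\nu R/128\ge\lambda\nu(\log\ell)/128 .$$

**Case 2: $\mathbb E[(Z-1)^2\mathbf 1_A]\ge\lambda\nu M^2/4$.** On $A$ we have $(Z-1)^2\le MZ$, so $\mathbb E[Z\mathbf 1_A]\ge\lambda\nu M/4$. Let

$$I=\{k:b_k\ge M/(4R)\},\qquad A_k=\{x:b_kq_k(x)>Rp_k(x)/4\}.$$

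Fix $x\in A$. The classes outside $I$ contribute at most $M/(4R)\le Z/4$ to $Z$. The classes with $x\notin A_k$ contribute at most $R/4\le Z/4$. Since $b_k\le M$,

$$\sum_{k\in I}\mathbb E[q_k\mathbf 1_{A_k}]\ge\frac{\mathbb E[Z\mathbf 1_A]}{2M}\ge\frac{\lambda\nu}8. \tag{10}$$

Fix $k\in I$, and set $U=\sum_{j\ge2}p_k(x_j)$ and $V=\sum_{j\ge2}q_k(x_j)$. Then

$$\mu:=\mathbb EU=(B-1)\pi_kb_k\ge R/8,\qquad\operatorname{Var}U\le\mu,\qquad\mathbb EV=\mu/b_k .$$

By the inequalities of Chebyshev and Markov, the event $\{U\ge\mu/2,\ V\le4\mu/b_k\}$ has probability at least $1/2$. It is independent of $x_1$. On this event, for $x_1\in A_k$ and with all functions evaluated at $x_1$,

$$\frac{\tilde p_k}{q_k}=\frac{p_k(q_k+V)}{q_k(p_k+U)}\le\frac2\mu+\frac{8p_k}{b_kq_k}\le\frac{48}R .$$

Since $48e\le R^{3/4}$, it follows that

$$d(q_k,\tilde p_k)\ge q_k\log\frac R{48e}\ge\frac{q_k}8\log\ell .$$

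Lemma 1, the nonnegativity of $d$, and (10) give $\mathcal E_B(p)\ge\lambda\nu(\log\ell)/128$. ∎

*Proof of Theorem 1(a).* Write $\tau=\tau(h)$. By (6) and (8),

$$\mathcal E_B(p)\ge\Gamma\ge\frac{2^{-8}\lambda\nu\,m\tau}{16+4\ell}. \tag{11}$$

If $\ell\le4$, this is at least $2^{-13}\lambda\nu m\tau\ge2^{-13}\Psi_B(h)$. If $\ell\ge4$, it is at least $2^{-11}\lambda\nu m\tau/\ell$, and Lemma 4 gives

$$\Psi_B(h)\le\lambda\nu\Big(\log\ell+\frac{m\tau}\ell\Big)\le(2^9+2^{11})\,\mathcal E_B(p).$$

For $B=\infty$, apply the result to any finite $B\ge1/\nu$ and use Lemma 1. ∎

Combining (11) for $\ell\le4$ with (9) for $\ell\ge4$ also gives

$$\Gamma\ge2^{-13}\Lambda_B(h). \tag{12}$$

### A.2 Proof of Theorem 1(b)

The constructions use finitely many inputs. To place them in the continuous setting of [1], replace the atoms by continuous densities on disjoint closed balls.

**Lemma 5 (One anchor).** *Suppose an atom $z_0$ has mass $\alpha$ and $p(z_0)=q(z_0)=\mathbf e_1$. Suppose $p_1=(1+u)q_1$ away from $z_0$, with $u\ge0$, and that each $p_k$ with $k\ge2$ is a positive constant multiple of $q_k$. Then, for $2\le B\le\infty$,*

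$$\mathcal E_B(p)\le\alpha\log\big(1+\min(u,u^2)\min(1,B\pi_1)\big). \tag{13}$$

*Proof.* Only class 1 contributes. Taking $c=1/(1+u)$ in Lemma 1 gives

$$\mathcal E_B(p)\le\alpha\,d\big(1,\tfrac1{1+u}\big)\le\alpha\min\{\log(1+u),\,u^2/2\}.$$

For finite $B$ there are two further bounds.

First, take $c=1$ on batches containing $z_0$, and $c=1/(1+u)$ on the others. This gives

$$\mathcal E_B(p)\le B\alpha\pi_1\,d(1,1+u)\le B\alpha\pi_1u^2/2 .$$

Second, consider the first summand of (2). It is nonpositive unless $x_1=z_0$, because $S_1\le(1+u)Q_1$. If $x_1=z_0$, then $Q_1\ge1$, and the summand is $\log(S_1/Q_1)\le\log\big(1+u\sum_{j\ge2}q_1(x_j)\big)$. Jensen's inequality gives $\mathcal E_B(p)\le\alpha\log(1+uB\pi_1)$.

For $u\ge1$, use the two logarithmic bounds. For $u\le1$, use the two quadratic bounds and $z/2\le\log(1+z)$ on $[0,1]$. ∎

*Proof of Theorem 1(b).* Write $t=\tau(h)$. We repeatedly use $\log(1+cz)\le c\log(1+z)$ for $c\ge1$.

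**Case 1: $\lambda>1/4$.** Take an atom of mass $\nu$ with $p=q=(1,0)$. Take a second atom of mass $1-\nu$ with $q=(0,1)$ and $p=(2h,1-2h)$. The problem is $(1,\nu)$-complete, and

$$H^2(p,q)=(1-\nu)\big(2-2\sqrt{1-2h}\big)\ge h .$$

Only label 1 contributes to the excess risk. Directly from the definitions, $\mathcal E_B\le\nu\log(1+2Bh)$ and $\mathcal E_\infty\le\nu\log(1+2h/\nu)$. By Lemma 1 and $t\ge h/4$,

$$\mathcal E_B\le\nu\log(1+2mh)\le32\,\Psi_B(h).$$

**Case 2: $\lambda\le1/4$ and $t>h/64$.** Give $z_0$ mass $\alpha=2\lambda\nu$, with $p=q=(1,0)$. On a second atom of mass $1-\alpha$, let $q=(\beta,1-\beta)$, where $\beta=(\nu-\alpha)/(1-\alpha)\le1/2$. Then $\pi_1=\nu$ and

$$\frac{\operatorname{Var}(q_1)}{\pi_1\pi_2}=2\lambda(1-\beta)\ge\lambda .$$

On the second atom, let $p=(\gamma,1-\gamma)$. As $\gamma$ goes from $\beta$ to $1$, $H^2(p,q)$ moves continuously from $0$ to $(1-\alpha)(2-2\sqrt\beta)>1/4$. Choose $\gamma=(1+u)\beta<1$ with $H^2(p,q)=h$. By (3),

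$$h\ge(1-\alpha)\beta\,\varphi(u)\ge\nu\min(u,u^2)/12 .$$

The right side of (13) is therefore at most $2\lambda\nu\log(1+12mh)\le1536\,\Psi_B(h)$.

**Case 3: $t\le h/64$.** Here $\lambda h\le t$ and $\nu h\le t^2$, so $\lambda\le1/64$ and $\nu\le t/64$. Put $\beta=\nu/(16t)\le2^{-10}$ and $\theta=1/200$, and use four atoms.

| Atom | Mass | $q$ | $p$ |
|---|---|---|---|
| $z_0$ | $3\lambda\nu$ | $(1,0,0,0)$ | $(1,0,0,0)$ |
| $z_1$ | $16t$ | $(\beta,0,1-\beta,0)$ | $(1-\theta(1-\beta),\,0,\,\theta(1-\beta),\,0)$ |
| $z_2$ | $2h$ | $(0,\frac12,\frac12,0)$ | $(0,\,1-\frac\theta2,\,\frac\theta2,\,0)$ |
| $z_3$ | the remainder | $(0,0,0,1)$ | $(0,0,0,1)$ |

We have $\pi_1\in[\nu,2\nu]$, $\pi_2=h$, $\pi_3\in[h,2h]$ and $\pi_4\ge1/4$. All of these are at least $\nu$. The atom $z_2$ alone gives

$$H^2(p,q)\ge2h\big(2-\sqrt\theta-\sqrt{2-\theta}\big)\ge h .$$

To check (1), let $f_j=\sum_ka_kq_k(z_j)$. Then

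$$a_1=f_0,\qquad a_3=\frac{f_1-\beta f_0}{1-\beta},\qquad a_2=2f_2-a_3,\qquad a_4=f_3 .$$

Thus $a_3^2\le3(f_1^2+\beta^2f_0^2)$ and $a_2^2\le8f_2^2+2a_3^2$. Since $12h\beta^2\le\nu$,

$$\sum_k\pi_ka_k^2\le3\nu f_0^2+12hf_1^2+8hf_2^2+\pi_4f_3^2 .$$

After multiplication by $\lambda$, the coefficient of each $f_j^2$ is at most the mass of $z_j$. This proves (1).

Finally, Lemma 5 applies with $0\le u\le1/\beta=16t/\nu$ and $\min(1,B\pi_1)\le2m\nu$. The right side of (13) is at most $3\lambda\nu\log(1+32mt)\le96\,\Psi_B(h)$. ∎

### A.3 Proofs of Theorem 2 and Corollary 2

We use the modified logarithmic Sobolev inequality [13, Theorem 6.6]. Let $\xi$ be a bounded function of independent variables, and let $\xi_i$ be a bounded function of all of them except the $i$-th. With $\psi(z)=e^z-z-1$, for every real $u$,

$$-u\,\mathbb E[\xi e^{-u\xi}]-\mathbb E[e^{-u\xi}]\log\mathbb E[e^{-u\xi}]\le\sum_i\mathbb E\big[e^{-u\xi}\,\psi\big(u(\xi-\xi_i)\big)\big]. \tag{14}$$

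**Lemma 6 (Exponential moment).** *On every problem and for every classifier,*

$$\mathbb E\exp\Big(-\frac N2\big(\widehat{\mathcal L}(p)-\widehat{\mathcal L}(q)\big)\Big)\le e^{-N\Gamma/5}\le1 .$$

*Proof.* **The statistic $G$ is self-bounding.** Let $G_i$ be $G$ computed without $x_i$. Fix $i$ and $k$, and put

$$v_j=\big(\sqrt{q_k(x_j)},\sqrt{p_k(x_j)}\big)^\top,\qquad\Sigma=\sum_{j\ne i}v_jv_j^\top,\qquad\delta_{ik}=\sum_{j\ne i}w_k(x_i,x_j).$$

If $\Sigma=0$, class $k$ contributes zero to both $G$ and $G_i$. Otherwise its contribution to $G-G_i$ is

$$\frac{\det\Sigma+\delta_{ik}}{\operatorname{tr}\Sigma+\|v_i\|^2}-\frac{\det\Sigma}{\operatorname{tr}\Sigma}.$$

The number $\delta_{ik}$ is the quadratic form of $\Sigma$ at the rotation of $v_i$ by a right angle. Both eigenvalues of $\Sigma$ lie between $\det\Sigma/\operatorname{tr}\Sigma$ and $\operatorname{tr}\Sigma$, so

$$\|v_i\|^2\,\frac{\det\Sigma}{\operatorname{tr}\Sigma}\le\delta_{ik}\le\|v_i\|^2\operatorname{tr}\Sigma .$$

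The contribution is therefore nonnegative and at most $\delta_{ik}/(S_k+Q_k)\le p_k(x_i)+q_k(x_i)$. Summing over $k$, and using $\sum_i\delta_{ik}=2W_k$, gives

$$0\le G-G_i\le2,\qquad\sum_i(G-G_i)\le2G .$$

**The entropy method.** Apply (14) with $\xi=G/2$, $\xi_i=G_i/2$ and $0<u\le1$. For $z\in[0,1]$ we have $\psi(uz)\le\frac34u^2z$. Hence $F(u)=-\log\mathbb Ee^{-u\xi}$ satisfies

$$F-uF'\le\tfrac32u^2F' .$$

This says that $(1/u+3/2)F(u)$ is nondecreasing. Its limit at zero is $\mathbb E\xi$, so $F(1)\ge\frac25\mathbb E\xi=B\Gamma/5$.

With (7), this proves the lemma for one batch. The batches of a partition are independent, and convexity of the exponential handles convex combinations of partitions. ∎

*Proof of Theorem 2(a).* Apply Markov's inequality to Lemma 6, and use (12) with $2^{-13}/5\ge2^{-16}$. ∎

*Proof of Theorem 2(b).* Put $\Lambda=\Lambda_B(h)$ and $\zeta=2^{26}(\Lambda+1/N)$. We show that $C=2^{27}$ works.

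**Missing the anchor.** Take the construction from Case 2 or Case 3 of Appendix A.2, whichever applies. If no sample equals $z_0$, then every $p_k$ is a positive multiple of $q_k$ on the sample, and the two losses are equal. This has probability at least

$$(1-3\lambda\nu)^N\ge e^{-6\lambda\nu N}\ge e^{-N}.$$

That proves the claim if $m\tau(h)\ge1$, since then $\Lambda=\lambda\nu$. It also proves the claim if $\zeta>1/2$, since then $N<2^{27}(1+N\Lambda)$. Assume from now on that $\Lambda=\lambda\nu m\tau(h)$ and $\zeta\le1/2$.

**Adding two classes.** Take the construction of Appendix A.2 for the parameters $(\lambda,2\nu,2h)$, and halve all its masses. Add two atoms $z',z''$ of mass $1/4$ each and two new classes $k',k''$, with

$$q(z')=p(z')=\mathbf e_{k'},\qquad q(z'')=\zeta\mathbf e_{k'}+(1-\zeta)\mathbf e_{k''},\qquad p(z'')=\mathbf e_{k''}.$$

The new classes have probability at least $1/8\ge\nu$. Both sides of (1) split over the old and new blocks, and the new block has constant $(1-\zeta)/(1+\zeta)\ge1/3$. The problem is therefore $(\lambda,\nu)$-complete, and $H^2(p,q)\ge h$.

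Condition on the event that no sample equals $(z'',k')$. Its probability is $(1-\zeta/4)^N\ge e^{-N\zeta/2}$. The conditioned sample is i.i.d. from a problem whose posterior $q'$ equals $q$ on the old atoms and $p$ on the new atoms. Write $\Pr'$ and $\mathbb E'$ for this law.

**The cost on the old atoms.** Let $X=N\big(\widehat{\mathcal L}(p)-\widehat{\mathcal L}(q')\big)$. Lemma 5 applies to $p$ and $q'$, and both $\alpha$ and $\pi_1$ are at most their values before halving. Doubling $\nu$ and $h$ doubles $\tau(h)$ and does not increase $m$. The bounds on (13) in Appendix A.2 thus give

$$\mathbb E'X\le2^{11}N\cdot2\lambda\nu\log\big(1+2m\tau(h)\big)\le2^{13}N\Lambda .$$

Lemma 6 gives $\mathbb E'X_-\le2\,\mathbb E'e^{-X/2}\le2$. Hence $\mathbb E'X_+\le2^{13}(N\Lambda+1)$, and Markov's inequality yields

$$\Pr{}'\big(X>N\zeta/128\big)\le1/64 .$$

**The gain on the new atoms.** On a batch with $n'$ points at $z'$ and $n''$ points at $z''$,

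$$B\big(\mathcal L(q)-\mathcal L(q')\big)=n'\log\big(1+\zeta n''/n'\big)\ge\zeta n'n''/B,$$

where the middle expression is zero if $n'=0$. Thus $\widehat{\mathcal L}(q)-\widehat{\mathcal L}(q')\ge\zeta Y$, where $Y$ is the corresponding average of $n'n''/B^2$ over batches. We have

$$0\le Y\le\frac14,\qquad\mathbb E'Y\ge\frac{B-1}B\cdot\frac14\cdot\frac18\ge\frac1{64}.$$

It follows that $\Pr'(Y\ge1/128)\ge1/32$.

Combining the two estimates, $\widehat{\mathcal L}(p)\le\widehat{\mathcal L}(q)$ has conditional probability at least $1/64$. Its unconditional probability is at least $e^{-N\zeta/2}/64\ge\exp\big(-2^{27}(1+N\Lambda)\big)$. ∎

*Proof of Corollary 2.* Apply Theorem 2(a) and a union bound over $\mathcal C$. With probability at least $1-\delta$, every $p'\in\mathcal C$ with $\widehat{\mathcal L}(p')\le\widehat{\mathcal L}(q)+\varepsilon+2\rho$ satisfies

$$\Lambda_B\big(H^2(p',q)\big)\le2^{16}\Big(\frac\varepsilon2+\rho+\frac1N\log\frac{|\mathcal C|}\delta\Big).$$

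If $p'$ covers $p$, then $\widehat{\mathcal L}(p')\le\widehat{\mathcal L}(p)+2\rho$ and $H(p,p')\le e^{\rho/2}-1\le\rho$. Hence $H^2(p,q)\le2H^2(p',q)+2\rho^2$.

The function $\Lambda_B$ is nondecreasing and satisfies $\Lambda_B(h)\le h$. It is subadditive because $\Lambda_B(h)/h$ is nonincreasing. Therefore

$$\Lambda_B\big(H^2(p,q)\big)\le2\Lambda_B\big(H^2(p',q)\big)+2\rho^2\le r .$$

Finally, $\Lambda_B(h)=\lambda m\nu h$ for $h\le\nu$. If $r<\lambda m\nu^2=\Lambda_B(\nu)$, monotonicity forces $H^2(p,q)<\nu$, and so $H^2(p,q)\le r/(\lambda m\nu)$. ∎
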